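# Instability of a Mixed Projection Iteration for the Split Feasibility Problem in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawasaki and Manaka described the solutions of a consistent split feasibility problem by nine equivalent fixed point equations. We ask which of them can be iterated directly, for an operator between uniformly convex and uniformly smooth spaces $E$ and $F$ and a bounded constraint set in $E$. Seven of them always produce approximate solutions when the steps are small and have infinite sum. The other two define one mapping, which combines the metric projection in $E$ with the generalized projection in $F$. If $\dim F\ge3$ and $F$ is 2-uniformly smooth or 2-uniformly convex, we prove that this mapping has the same property exactly when $E$ is a Hilbert space, $F$ is a Hilbert space, or $\dim E\le2$. In every other case, there is a problem of rank three on which an open set of orbits stays away from the solutions for all sufficiently small steps. The extra assumptions on $F$ can be dropped if finite $\ell_2$-sums of $F$ are admitted as range spaces.

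## 1. Introduction

Censor and Elfving introduced the split feasibility problem in [1]: given closed convex sets $C\subset E$ and $D\subset F$ and a bounded linear operator $A:E\to F$, find a point of $C\cap A^{-1}(D)$. Byrne solved it in Euclidean spaces by iterating $P_C(I-rA^*(I-P_D)A)$ [2], and Xu treated this iteration in Hilbert spaces [3]. Schöpfer, Schuster, and Louis carried it over to Banach spaces by taking a Bregman step and a Bregman projection in $E$ [4]. Bregman steps in the domain also underlie the later methods of Lorenz, Schöpfer, and Wenger [5] and of Dey, Gibali, and Reich [6].

Takahashi expressed the problem as a fixed point equation with metric projections [7]. Kawasaki and Manaka showed that either metric projection $P$ may be replaced by the generalized projection $\Pi$ [8, Theorem 16]. If $C\cap A^{-1}(D)\neq\emptyset$ and $r>0$, this set is the fixed point set of each of the following mappings, for which we keep their labels:

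$$
\begin{aligned}
\text{(ii)}\quad T_r&=P_C\big(I-rJ_E^{-1}A^*J_F(I-P_D)A\big),\\
\text{(iii)}\quad T_r&=P_C\big(I-rJ_E^{-1}A^*(J_F-J_F\Pi_D)A\big),\\
\text{(iv)}\quad T_r&=\Pi_CJ_E^{-1}\big(J_E-rA^*J_F(I-P_D)A\big),\\
\text{(v)}\quad T_r&=\Pi_CJ_E^{-1}\big(J_E-rA^*(J_F-J_F\Pi_D)A\big).
\end{aligned}
$$

Their further equations (vi)–(x) use sunny generalized nonexpansive retractions. Since $R_{J(K)}=J\Pi_KJ^{-1}$ [9], these give the mappings (iii), (v), (iv), (v), and (v), respectively. The convergence theorems of [7, 8] concern hybrid methods built on (ii) and (v).

We ask whether these equivalent equations remain equivalent as iterations. The test we apply is a weak one.

**Definition 1.** One of the mappings (ii)–(v) is *stable for* $(E,F)$ if the following holds whenever $C$ is bounded and $C\cap A^{-1}(D)\ne\emptyset$. For every $\varepsilon>0$ there is $r_0>0$ such that
$$\liminf_{n\to\infty}\operatorname{dist}(Ax_n,D)\le\varepsilon$$
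for every sequence with $x_1\in C$, $x_{n+1}=T_{r_n}x_n$, $0<r_n\le r_0$, and $\sum r_n=\infty$.

Let $E$ and $F$ be uniformly convex and uniformly smooth. In Section 3, standard descent arguments show that (ii), (iv), and (v) are always stable. The mapping (iii) reduces to one of these if $E$ or $F$ is a Hilbert space, and it is also stable if $\dim E\le 2$. In Section 4 we prove that there are no other cases, provided that $\dim F\ge3$ and $F$ is 2-uniformly smooth or 2-uniformly convex. In particular, (iii) is unstable for $(\ell_p^3,\ell_q^3)$ whenever $p,q\in(1,\infty)\setminus\{2\}$.

The closest negative results that we know concern alternating metric projections. Stiles showed that, in dimension at least three, their convergence to the nearest common point characterizes Hilbert spaces [10]. Hundal showed that they need not converge in norm in a Hilbert space [11]. These results concern the location of the limit and the mode of convergence. For (iii), even the residual stays away from zero, already in dimension three.

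The construction has two parts. The generalized projection in $F$ makes the orbit circulate around a triangle, in a way reminiscent of Shapley's cycle for fictitious play [12]. The geometry of $E$, through a theorem of Kakutani [13], turns each circuit into a displacement away from the solutions.

## 2. Preliminaries

Throughout, $E$ and $F$ are real, uniformly convex, and uniformly smooth Banach spaces. We write $J_E$ for the normalized duality mapping and put
$$V(x,y)=\|x\|^2-2\langle x,J_Ey\rangle+\|y\|^2 .$$
For a nonempty closed convex set $C$, the points $P_Cx$ and $\Pi_Cx$ minimize $\|\cdot-x\|$ and $V(\cdot,x)$ over $C$. We use the following known facts; see [14–16] for (T1)–(T4).

**(T1)** $J_E$ is bijective, and $J_E(tx)=tJ_Ex$ for $t\in\mathbb R$. Both $J_E$ and $J_E^{-1}=J_{E^*}$ are uniformly continuous on bounded sets.

**(T2)** If $x,y$ range over a bounded set and $\|x-y\|\ge\varepsilon>0$, then $\langle x-y,J_Ex-J_Ey\rangle$ has a positive lower bound.

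**(T3)** Let $z\in C$. Then $z=P_Cx$ if and only if $\langle z-y,J_E(x-z)\rangle\ge0$ for all $y\in C$. Likewise, $z=\Pi_Cx$ if and only if $\langle z-y,J_Ex-J_Ez\rangle\ge0$ for all $y\in C$. Moreover, $V(y,\Pi_Cx)\le V(y,x)$ for $y\in C$.

**(T4)** $E$ is 2-uniformly convex if and only if $J_E$ is strongly monotone. It is 2-uniformly smooth if and only if $J_E$ is Lipschitz, or equivalently $J_E^{-1}$ is strongly monotone. Both properties pass to subspaces. Each $L_q$ with $1<q<\infty$ has at least one of them.

**(T5)** (Kakutani [13]) A real Banach space of dimension at least three is a Hilbert space if each of its two-dimensional subspaces is the range of a linear projection of norm one.

**(T6)** (Alexandrov; see [17, Chapter 13]) The gradient of a differentiable convex function on $\mathbb R^n$ is differentiable almost everywhere, with symmetric derivative.

By [8, Lemma 19] and (T4), the space $F$ in the convergence theorems of [8] is 2-uniformly smooth.

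**Lemma 2.** *On a finite-dimensional space, let smooth strictly convex norms $\|\cdot\|_k$ converge pointwise to a smooth strictly convex norm. Let $D_k$ be given by a fixed finite number of affine inequalities whose coefficients converge to those defining $D$. Suppose that some point satisfies the inequalities of $D$ strictly. Then the generalized projections onto $D_k$ for $\|\cdot\|_k$ converge to $\Pi_D$ uniformly on compact sets, and $\Pi_D$ is continuous.*

*Proof.* The duality mappings converge locally uniformly, since they are gradients of convergent differentiable convex functions with a differentiable limit. Let $y_k\to y$, and let $b_k$ be the $k$th projection of $y_k$. Every strictly feasible point $w$ of $D$ belongs to $D_k$ for large $k$. By (T3), $\{b_k\}$ is bounded, and each cluster point $b\in D$ satisfies $\langle b-w,Jy-Jb\rangle\ge0$. Such points $w$ are dense in $D$, so $b=\Pi_Dy$. Both assertions follow. ∎

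## 3. Sufficient Conditions for Stability

In this section, we collect the positive results. The planar case uses the antinorm, whose application to retractions goes back to Karlovitz [18].

**Theorem 3.** *The mappings (ii), (iv), and (v) are stable for $(E,F)$. The mapping (iii) is stable if $E$ is a Hilbert space, $F$ is a Hilbert space, or $\dim E\le2$.*

*Proof.* Fix a solution $z$ and $\varepsilon>0$. Let $g(x)$ be $A^*J_F(I-P_D)Ax$ or $A^*(J_F-J_F\Pi_D)Ax$, according to the mapping considered. It is bounded on $C$. By (T3), $\langle x-z,g(x)\rangle$ is at least
$$\|Ax-P_DAx\|^2\quad\text{or}\quad\langle Ax-\Pi_DAx,\,J_FAx-J_F\Pi_DAx\rangle,$$
respectively. By (T2), there is $\gamma>0$ such that
$$\langle x-z,g(x)\rangle\ge\gamma\quad\text{if }x\in C\text{ and }\operatorname{dist}(Ax,D)\ge\varepsilon. \tag{1}$$
Write $g=g(x)$ and $x^+=T_rx$. Since $\sum r_n=\infty$, it suffices to find a function $\Phi\ge0$ and $c>0$ such that $\Phi(x^+)\le\Phi(x)-cr$ for all $x$ as in (1) and all small $r$. The estimates below are uniform in these $x$.

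*In the cases of (iv) and (v):* Put $w=J_E^{-1}(J_Ex-rg)$. By (T3) and the convexity of the squared dual norm,
$$V(z,x^+)\le V(z,w)\le V(z,x)-2r\langle w-z,g\rangle .$$
By (T1), $w-x\to0$ as $r\to0$. Thus $\Phi=V(z,\cdot)$ works.

*In the case of (ii):* Put $v=J_E^{-1}g$ and $x^+=x+rk$. Since $x\in C$, we have $\|v+k\|\le\|v\|$, so $k$ is bounded. By (T3),
$$\langle x^+-y,J_E(v+k)\rangle\le0\qquad(y\in C). \tag{2}$$
Taking $y=z$ and using (1) gives $\langle x^+-z,J_Ev-J_E(v+k)\rangle\ge\gamma/2$ for small $r$. Since $C$ is bounded, (T1) shows that $\|k\|$ is bounded away from zero. Taking $y=x$ in (2) and using (T2), we find $\gamma'>0$ with
$$\langle k,g\rangle\le-\langle k,J_E(v+k)-J_Ev\rangle\le-\gamma' .$$
For $\Phi(x)=\frac12\operatorname{dist}(Ax,D)^2$, uniform smoothness now yields
$$\Phi(x^+)\le\tfrac12\|Ax-P_DAx+rAk\|^2\le\Phi(x)-r\gamma'+o(r).$$

*In the case of (iii):* This mapping equals (v) if $E$ is a Hilbert space and (ii) if $F$ is a Hilbert space. It remains to consider $\dim E=2$.

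Take a nonzero alternating bilinear form $\omega$ on $E$ and put $|y|=\|\omega(y,\cdot)\|_{E^*}$. For $y\ne0$, let $w=w(y)=J_E^{-1}\omega(y,\cdot)/|y|$. Then $\|w\|=1$, $\omega(y,w)=|y|$, and $\langle y,J_Ew\rangle=0$. Hence
$$|y+v|\ge|y|+\omega(v,w)\qquad(v\in E). \tag{3}$$
If $v=sy+tw$, then $\omega(v,w)=s|y|$ and $s\langle y,J_Ev\rangle=\langle v-tw,J_Ev-J_E(tw)\rangle$. Therefore $\omega(v,w)$ and $\langle y,J_Ev\rangle$ have the same sign.

Taking $y=P_Cx'-z$ and $v=x'-P_Cx'$, we obtain $|P_Cx'-z|\le|x'-z|$ for every $x'$. Next take $v=J_E^{-1}g$ and $y=x-rv-z$. For small $r$, these pairs lie in a compact set on which $\langle y,J_Ev\rangle\ge\gamma/2$. On that set, $\omega(v,w(y))\ge c>0$. By (3),
$$|x^+-z|\le|x-rv-z|\le|x-z|-cr .$$
Thus $\Phi=|\cdot-z|$ works. ∎

## 4. Instability Theorems

In this section, we prove the converse. Up to and including Theorem 8, we assume that $\dim E\ge3$ and that $E$ is not a Hilbert space.

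**Lemma 4.** *There are a two-dimensional quotient $\pi:E\to Y$ and vectors $v_1,v_2,v_3\in E$ with the following properties, where $\eta_j=\pi v_j$.*

*(a) $J_Ev_j=\pi^*J_Y\eta_j$, and $e=v_1+v_2+v_3$ satisfies $\|e\|=1$ and $\pi e=0$.*

*(b) In suitable coordinates $(\xi_1,\xi_2)$ on $Y$, and for some $a\in(0,1)$,*
$$\eta_1=(a,1),\qquad\eta_2=(1-a,-1),\qquad\eta_3=(-1,0).$$

*(c) For some $\alpha_1,\alpha_2\in\mathbb R$, the functionals $-J_Y\eta_1$, $-J_Y\eta_2$, $-J_Y\eta_3$ are positive multiples of $\alpha_1\xi_1-\xi_2$, $\alpha_2\xi_1+\xi_2$, $\xi_1$, respectively.*

*Proof.* Let $U$ be a two-dimensional subspace of $E^*$, and let $\pi:E\to Y$ be the quotient by its annihilator. Then $\pi^*$ maps $Y^*$ isometrically onto $U$, so $Y$ is smooth and strictly convex. For $u\in Y^*$, the vector $\pi J_E^{-1}\pi^*u$ has norm at most $\|u\|$, and $u$ takes the value $\|u\|^2$ on it. Hence
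$$\pi J_E^{-1}\pi^*=J_Y^{-1}. \tag{4}$$
Thus $L=J_E^{-1}\pi^*J_Y$ is a homogeneous, norm-preserving right inverse of $\pi$. If $L$ is linear, then $\pi^*L^*$ is a projection of norm one onto $U$. By (T5), we can choose $U$ so that $L$ is not additive.

Take $\eta_1+\eta_2+\eta_3=0$ with $\sum L\eta_j\neq0$, and put $v_j=L\eta_j$. After scaling, (a) holds. Since $L$ is homogeneous, the $\eta_j$ are pairwise independent.

Number the vectors so that $\eta_3$ has the largest norm. Put $f=-\eta_3$ and $a=\langle\eta_1,J_Yf\rangle/\|f\|^2$. Then $1-a=\langle\eta_2,J_Yf\rangle/\|f\|^2$, and both numbers are less than $1$ by strict convexity. The basis $f$, $d=\eta_1-af$ gives (b).

Finally, $\langle d,J_Yf\rangle=0$. Applying strict monotonicity to the pairs $\eta_1,af$ and $\eta_2,(1-a)f$ gives $\langle d,J_Y\eta_1\rangle>0>\langle d,J_Y\eta_2\rangle$. This proves (c). ∎

**Example 1.** In $\ell_p^3$, consider the three cyclic shifts of $(2^{1/(p-1)},-1,-1)$. Their images under $J$ annihilate $(1,1,1)$, while their sum is $(2^{1/(p-1)}-2)(1,1,1)$. For $p\ne2$, a common multiple of them satisfies (a).

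We fix the objects of Lemma 4 and put $v_0=v_1$ and $\eta_0=\eta_1$. Let $L_0:Y\to E$ be the linear mapping with $L_0\eta_1=v_1$ and $L_0\eta_2=v_2$, and put $W=I-L_0\pi$. Then
$$Wv_1=Wv_2=0,\qquad Wv_3=We=e. \tag{5}$$
Define four affine functions on $Y$ by
$$l_0=-\frac{2\xi_1}{3a}-\frac13,\qquad l_1=-\frac{\xi_1}{6a},\qquad l_2=\frac{\xi_1}{2(1-a)},\qquad l_3=-\xi_2,$$
and let $I_\delta(\xi)=\{j: l_j(\xi)\ge\max_il_i(\xi)-\delta\}$. For a probability vector $\mu=(\mu_0,\dots,\mu_3)$, put
$$v_\mu=J_E^{-1}\Big(\sum_j\mu_jJ_Ev_j\Big).$$

We call $w\in E$ a *$\delta$-velocity at $\xi$* if $\|w-v_\mu\|\le\delta$ for some $\mu$ supported in $I_\delta(\xi)$. For $\delta\le1$, such a vector has norm at most $K=1+\max_j\|v_j\|$. A *$\delta$-chain* is a sequence $z_{n+1}=z_n+h_nw_n$ in which $0<h_n\le\delta$ and $w_n$ is a $\delta$-velocity at $\pi z_n$. Its *duration* is $\sum h_n$.

Finally, put $\beta=\frac12\min\{a,1-a\}$ and
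$$\Sigma=\{|\xi_1|\le\beta,\ |\xi_2+1|\le\tfrac12\},\qquad\Sigma'=\{|\xi_1|\le\beta,\ |\xi_2+1|\le\tfrac13\},$$
and let $\Gamma$ be the convex cone $\{\lambda(e+w):\lambda\ge0,\ \|w\|\le\frac14\}$.

**Lemma 5.** *There is $\delta\in(0,1]$ such that every $\delta$-chain with $\pi z_1\in\Sigma$ and duration at least $10$ has an index $m>1$ with $\pi z_m\in\Sigma'$ and $W(z_m-z_1)\in\Gamma$.*

*Proof.* We first claim that, if $\mu$ is supported in $\{i,j\}$ and $\eta_i\ne\eta_j$, then $\pi v_\mu$ is a nonzero nonnegative combination of $\eta_i$ and $\eta_j$. By (4),
$$\pi v_\mu=J_Y^{-1}(\mu_iJ_Y\eta_i+\mu_jJ_Y\eta_j).$$
As $\mu_i$ varies, this is a path from $\eta_j$ to $\eta_i$. For $0<\mu_i<1$ it avoids the lines $\mathbb R\eta_i$ and $\mathbb R\eta_j$, because $J_Y$ is a homogeneous bijection. It therefore stays in the quadrant between $\eta_i$ and $\eta_j$, as claimed.

Suppose that the lemma fails for $\delta=1/k$ for every $k$. Interpolate the corresponding chains linearly, using $h_n$ as time increments. This gives $K$-Lipschitz curves $z^k:[0,10]\to E$. Along a subsequence, $\pi z^k$ converges uniformly to a curve $\xi$ with $\xi(0)\in\Sigma$.

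Near any time $t_0$, and for large $k$, the chains use only indices in $I_0(\xi(t_0))$, which we call active. This has two consequences.

(A) If all active indices have the same vector $v_j$, then $(z^k)'\to v_j$ and $\xi'=\eta_j$ near $t_0$.

(B) Suppose that the active indices are $i$ and $j$, and that the linear part of $l_j-l_i$ is positive on both $\eta_i$ and $\eta_j$. By the claim and compactness, it has a positive lower bound on the relevant vectors $\pi v_\mu$. Thus $(l_j-l_i)\circ\xi$ is strictly increasing near $t_0$, and only $j$ is active just after $t_0$.

The hypothesis of (B) holds for the following transitions.

| $i\to j$ | value on $\eta_i$ | value on $\eta_j$ |
|---|---|---|
| $3\to0$ | $\frac{2}{3a}$ | $\frac13$ |
| $1\to2$ | $\frac{a}{2(1-a)}+\frac16$ | $\frac12+\frac{1-a}{6a}$ |
| $2\to3$ | $\frac12$ | $\frac1{2(1-a)}$ |

Let $d=-\xi_2(0)\in[\frac12,\frac32]$, $s=(3d+1)/2$, and $d'=s-d=(d+1)/2$. Then (A) and (B) determine $\xi$ as follows.

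1. Only $3$ is active on $\Sigma$. The curve moves with velocity $\eta_3$ to $(-as,-d)$, where the active indices are $3$ and $0$.
2. It moves with velocity $\eta_1$ for time $s$. Inside this segment, $l_0>l_3$ and $l_1>0>l_2$, so only $0$ and $1$ can be active. It reaches $(0,d')$, where the active indices are $1$ and $2$.
3. It moves with velocity $\eta_2$. After time $t>0$ we have $l_2=t/2$, $l_3=t-d'$, and $l_0,l_1<0$. Hence it continues to $(2(1-a)d',-d')$, where the active indices are $2$ and $3$.
4. It moves with velocity $\eta_3$ to $(0,-d')$.

The total time $t^*$ satisfies
$$1<t^*\le\tfrac{13}4a+\tfrac{11}4+\tfrac52+\tfrac52(1-a)<9 .$$
Since $|d'-1|\le\frac14$, the point $\xi(t^*)$ is interior to $\Sigma'$. By (A), (5), and dominated convergence,
$$W\big(z^k(t^*)-z^k(0)\big)\to\tau e,$$
where $\tau>0$ is the time spent on the first and fourth segments. The point $\tau e$ is interior to $\Gamma$. For large $k$, the first vertex after time $t^*$ therefore satisfies the conclusion, which is a contradiction. ∎

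We next realize these velocities by a generalized projection. In Lemmas 6 and 7, $X$ is a three-dimensional, smooth, strictly convex, non-Euclidean space that is 2-uniformly smooth or 2-uniformly convex, and $J=J_X$. Let $\Omega$ be the set of $y\ne0$ at which $J$ has a symmetric positive definite derivative $H_y$. We also regard $H_y$ as a bilinear form.

**Lemma 6.** *There are distinct $y_0,b\in\Omega$ such that the restrictions of $H_{y_0}$ and $H_b$ to $\ker(Jy_0-Jb)$ are not proportional.*

*Proof.* By (T4), one of $J$ and $J^{-1}$ is strongly monotone. By (T6), it has a symmetric positive definite derivative almost everywhere. Its continuous inverse is then differentiable at the corresponding points. In either case, $\Omega$ is dense. By homogeneity, $t\Omega=\Omega$, $H_{ty}=H_y$, and $H_yy=Jy$ for $t\ne0$ and $y\in\Omega$.

Suppose that the assertion fails. Fix $b\in\Omega$ and let $y\in\Omega\setminus\mathbb Rb$. Then $H_y$ and $H_b$ are proportional on each plane $\ker(tJy-Jb)$ with $t\ne0$. These planes share the line $\ker Jy\cap\ker Jb$, so the factor does not depend on $t$. Their union is dense, so $H_y$ is a multiple of $H_b$.

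Consequently $Jy$ is parallel to $H_by$ for a dense set of $y$, and hence for all $y$. The norm then has zero derivative along the ellipsoid $H_b(y,y)=1$ and is constant on it. Thus $X$ is Euclidean, a contradiction. ∎

**Lemma 7.** *Let $\delta,R>0$. There are a bounded linear surjection $A:E\to X$, an intersection $D$ of four closed half-spaces of $X$, a point $x_0\in E$, and $\Lambda>0$ such that:*

*(a) $A(x_0-\Lambda e)$ is interior to $D$;*

*(b) $\inf_{\|x\|\le R}\operatorname{dist}(A(x_0+x),D)>0$;*

*(c) for $\|x\|\le R$,*
$$-J_E^{-1}A^*(J-J\Pi_D)A(x_0+x)=c(x)\,w(x),$$
*where $c$ is positive and bounded and $w(x)$ is a $\delta$-velocity at $\pi x$.*

*The same data have these properties for every sufficiently close smooth strictly convex norm on $X$.*

*Proof.* Take $y_0,b$ from Lemma 6 and put $N=\ker(Jy_0-Jb)$. Define $T:N\to N$ by
$$H_b(Tk,k')=H_{y_0}(k,k')\qquad(k,k'\in N).$$
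Then $T$ is not scalar, and $\Delta=\det T>0$. Choose a nonzero $m_1\in N$ that is not an eigenvector, and put $m_2=Tm_1$ and $m_3=y_0-b$. By the Cayley–Hamilton theorem,
$$Tm_2=-\Delta m_1+(\operatorname{tr}T)m_2 .$$
Since $\langle m_3,Jy_0-Jb\rangle>0$, the $m_j$ form a basis of $X$. In the dual basis, $Jy_0-Jb$ is a positive multiple of $m_3^*$.

Let $D_0=\{y:m_3^*(y-b)\le0\}$. By (T3), $\Pi_{D_0}y_0=b$. For $k\in N$, we have $\Pi_{D_0}(y_0+k)=b+k'$ with $k'\in N$, and $J(y_0+k)$ agrees with $J(b+k')$ on $N$. By Lemma 2, $k'\to0$ as $k\to0$. Hence $H_bk'+o(\|k'\|)=H_{y_0}k+o(\|k\|)$ on $N$. Since $H_b$ is positive definite,
$$\Pi_{D_0}(y_0+k)=b+Tk+o(\|k\|). \tag{6}$$

We now choose four positive parameters $\varepsilon,\sigma,\kappa,\rho$, in this order. Put
$$M\xi=\sigma(\xi_1m_1+\varepsilon\xi_2m_2),\qquad f_1=\varepsilon\alpha_1m_1^*-m_2^*,\qquad f_2=\varepsilon\alpha_2m_1^*+m_2^*,$$
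$$\psi_0=\frac{2f_1}{3a\sigma}-\frac13,\qquad\psi_1=\frac{f_1}{6a\sigma},\qquad\psi_2=\frac{f_2}{2(1-a)\sigma},\qquad\psi_3=\frac{m_1^*}{\Delta\varepsilon\sigma}.$$
Let $\psi_j'$ be the linear part of $\psi_j$. By Lemma 4(a) and (c), there are constants $c_j>0$ with
$$\psi_j'\circ M\pi=-c_jJ_Ev_j. \tag{7}$$
On the other hand,
$$TM\xi=\sigma\big(-\Delta\varepsilon\xi_2\,m_1+(\xi_1+\varepsilon\xi_2\operatorname{tr}T)\,m_2\big).$$
Thus $\psi_j(TM\xi)=l_j(\xi)+O(\varepsilon)$ for $\|\xi\|\le R$, independently of $\sigma$. By (6), we may fix $\varepsilon$ and then $\sigma$ so that
$$\big|\psi_j\big(\Pi_{D_0}(y_0+M\xi)-b\big)-l_j(\xi)\big|\le\delta/8\qquad(\|\xi\|\le R,\ 0\le j\le3).$$

Define
$$D=\{y\in X:m_3^*(y-b)+\kappa\psi_j(y-b)\le0\ \text{ for }0\le j\le3\},$$
$$Ax=M\pi x+\rho\langle x,J_Ee\rangle m_3 .$$
Since $Ae=\rho m_3$ and $M\pi$ maps onto $N$, the operator $A$ is onto. Choose $x_0$ with $Ax_0=y_0$, and put $\Lambda=2/\rho$. Then $A(x_0-\Lambda e)=b-m_3$ satisfies all four inequalities strictly, which proves (a).

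Write $y=A(x_0+x)=y_0+M\pi x+\rho\langle x,J_Ee\rangle m_3$. By Lemma 2, we may fix a small $\kappa$ so that, for all small $\rho$ and all $\|x\|\le R$,
$$|\psi_j(\Pi_Dy-b)-l_j(\pi x)|<\frac\delta2,\qquad m_3^*(\Pi_Dy-b)<\frac12<m_3^*(y-b). \tag{8}$$
In particular, $y\notin D$. Since $E$ is reflexive, the pairs $(\pi x,y)$ form a compact set, and (b) follows.

By (T3), $Jy-J\Pi_Dy$ is a nonzero normal vector of the polyhedron $D$ at $\Pi_Dy$. Hence
$$Jy-J\Pi_Dy=\sum_j\lambda_j(m_3^*+\kappa\psi_j'),$$
where the $\lambda_j\ge0$ are not all zero, and $\lambda_j>0$ only for constraints that hold with equality. Such a constraint has the largest value of $\psi_j(\Pi_Dy-b)$, so $j\in I_\delta(\pi x)$ by (8).

Put $c(x)=\kappa\sum_j\lambda_jc_j$ and $\mu_j=\kappa\lambda_jc_j/c(x)$. The function $c$ is bounded, because $\sum\lambda_j=\langle m_3,Jy-J\Pi_Dy\rangle$. From (7), $\psi_j'(m_3)=0$, and $A^*m_3^*=\rho J_Ee$, we get
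$$-A^*(Jy-J\Pi_Dy)=c(x)\Big(\sum_j\mu_jJ_Ev_j-\rho'J_Ee\Big),\qquad0\le\rho'\le\frac{\rho}{\kappa\min_jc_j}.$$
By (T1), (c) holds once $\rho$ is small enough.

Finally, by Lemma 2 and compactness, (8) persists under a small change of the norm of $X$. The argument after (8) applies to the new norm with the same $\rho$. ∎

**Theorem 8.** *Suppose that neither $E$ nor $F$ is a Hilbert space, that both have dimension at least three, and that $F$ is 2-uniformly smooth or 2-uniformly convex. Then there are an operator $A:E\to F$ of rank three, a bounded closed convex set $C\subset E$, an intersection $D$ of four closed half-spaces of $A(E)$, a nonempty open set $O\subset C$, and $r_0,\varepsilon_0>0$ such that:*

*(a) $C\cap A^{-1}(D)$ has nonempty interior;*

*(b) if $x_1\in O$, $0<r_n\le r_0$, and*
$$x_{n+1}=P_C\big(x_n-r_nJ_E^{-1}A^*(J_F-J_F\Pi_D)Ax_n\big),$$
*then $\operatorname{dist}(Ax_n,D)\ge\varepsilon_0$ for every $n$.*

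*Proof.* Since the parallelogram law fails in $F$, there is a non-Euclidean three-dimensional subspace $X\subset F$. For $y\in X$, the restriction of $J_Fy$ to $X$ is $J_Xy$. Hence, if $A(E)$ and $D$ lie in $X$, the mapping (iii) is the same whether it is computed in $X$ or in $F$.

Take $\delta$ from Lemma 5 and put $K'=11K+\max_{\xi\in\Sigma}\|L_0\xi\|$. Choose $R>3K'$ so large that
$$|l_j(\theta\xi)-l_j(\xi)|\le\frac\delta4\quad\text{if }\|\xi\|\le K'\text{ and }\frac R{R+11K}\le\theta\le1. \tag{9}$$
Note that $R/(R+11K)\ge\frac34$. Apply Lemma 7 with $\delta/2$ and $R$, and put
$$C=\{x_0+x-se:\|x\|\le R,\ 0\le s\le\Lambda\}.$$
The point $x_0-\Lambda e$ is interior to both $C$ and $A^{-1}(D)$, so (a) holds.

We first show that
$$P_C(x_0+y)=x_0+\frac{Ry}{\max\{R,\|y\|\}}\quad\text{if }\|y-y'\|\le K'\text{ for some }y'\in\Gamma. \tag{10}$$
We may assume that $\|y\|>R$. Write $y'=\lambda(e+w)$ with $\|w\|\le\frac14$. Then $\lambda>0$ and $\frac34\lambda\le\|y\|+K'$, so
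$$\|y-\lambda e\|\le K'+\frac\lambda4\le\frac{\|y\|+4K'}3<\|y\| .$$
By convexity of the norm, $\langle e,J_Ey\rangle>0$. Therefore $x_0+Ry/\|y\|$ maximizes $J_Ey$ over $C$, and (T3) gives (10).

Let
$$G=\{x:\|x\|\le R,\ \pi x\in\Sigma,\ Wx\in\Gamma\}.$$
The point $L_0(0,-1)+e$ is interior to $G$. Put $O=x_0+\operatorname{int}G$ and $r_0=3\delta/(4\sup c)$, and let $\varepsilon_0$ be the infimum in Lemma 7(b). For an orbit as in (b), write $u_n=x_n-x_0$. It suffices to prove that $\|u_n\|\le R$ for all $n$.

Suppose that $u_k\in G$, as is the case for $k=1$. Starting from $z_k=u_k$ and $\theta_k=1$, define
$$h_n=\frac{r_nc(u_n)}{\theta_n},\qquad z_{n+1}=z_n+h_nw(u_n),\qquad\theta_{n+1}=\frac{R}{\max\{R,\|z_k\|,\dots,\|z_{n+1}\|\}},$$
as long as $\sum_{k\le j<n}h_j<10$. We show by induction that $\{z_n\}$ is a $\delta$-chain and that
$$u_n=\theta_nz_n,\qquad\|z_n-z_k\|\le11K,\qquad\frac R{R+11K}\le\theta_n\le1. \tag{11}$$

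Assume this up to $n$. Then $\|u_n\|\le R$, so $c(u_n)$ and $w(u_n)$ are defined, and $h_n\le\delta$. Since $\|\pi z_n\|\le K'$, (9) gives $I_{\delta/2}(\pi u_n)\subset I_\delta(\pi z_n)$. Thus the next step is a step of a $\delta$-chain. The duration is still at most $11$, which yields the two estimates in (11) for $n+1$.

Moreover, $z_k=L_0\pi z_k+Wz_k$ gives $\|z_{n+1}-Wz_k\|\le K'$. The point
$$u_n+r_nc(u_n)w(u_n)=\theta_nz_{n+1}$$
is therefore within $K'$ of $\theta_nWz_k\in\Gamma$. By (10), $u_{n+1}=\theta_{n+1}z_{n+1}$, which completes the induction.

If the duration never reaches $10$, then $\|u_n\|\le R$ for all $n\ge k$. Otherwise, Lemma 5 gives $m>k$ with $\pi z_m\in\Sigma'$ and $W(z_m-z_k)\in\Gamma$. Since $\frac34\le\theta_m\le1$, we have $\pi u_m\in\Sigma$. Since $\Gamma$ is a convex cone, $Wu_m\in\Gamma$. Thus $u_m\in G$, and $\|u_n\|\le R$ for $k\le n\le m$. Repeating the argument from $m$ proves (b). ∎

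We now drop the standing assumption of this section on $E$. Let $\ell_2^m(F)$ denote $F^m$ with the norm $(\sum\|y_i\|^2)^{1/2}$.

**Theorem 9.** *Let $E$ and $F$ be real, uniformly convex, and uniformly smooth Banach spaces. The following are equivalent:*

*(a) $E$ is a Hilbert space, $F$ is a Hilbert space, or $\dim E\le2$;*

*(b) the mapping (iii) is stable for $(E,\ell_2^m(F))$ for every $m$.*

*If $\dim F\ge3$ and $F$ is 2-uniformly smooth or 2-uniformly convex, they are also equivalent to:*

*(c) the mapping (iii) is stable for $(E,F)$.*

*Proof.* By Theorem 3, (a) implies (b), and (b) contains (c). Under the additional assumptions, (c) implies (a) by Theorem 8.

It remains to show that (b) fails whenever (a) fails. In that case, $\ell_2^2(F)$ has a non-Euclidean three-dimensional subspace, which we identify with $(\mathbb R^3,\|\cdot\|_0)$. Let $\chi$ be a smooth probability density supported in a small compact neighborhood of the identity in $GL_3(\mathbb R)$, and put
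$$\|y\|^2=\int\|Sy\|_0^2\,\chi(S)\,dS .$$
This norm is strictly convex and of class $C^\infty$ away from the origin. Its duality mapping is homogeneous and therefore Lipschitz, so the norm is 2-uniformly smooth. If the support of $\chi$ is small, the parallelogram law still fails.

Apply Lemma 7 to this space, with the constants used in the proof of Theorem 8. The Riemann sums $\sum_i t_i\|S_iy\|_0^2$ define smooth strictly convex norms converging to $\|\cdot\|$. Each is isometric to a subspace of some $\ell_2^m(F)$. By the last assertion of Lemma 7, its conclusions hold in one of these subspaces. The proof of Theorem 8 then applies with that subspace as $X$, and (b) fails. ∎

**Corollary 10.** *Let $1<p,q<\infty$, and let $E=L_p(\mu)$ and $F=L_q(\nu)$ have dimension at least three. Then (iii) is stable for $(E,F)$ if and only if $p=2$ or $q=2$.*

*Proof.* Combine (T4) with Theorem 9. ∎

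**Remark 11.** For $1<p<2<q<\infty$, the pair $(\ell_p^3,\ell_q^3)$ satisfies all the geometric hypotheses of [8, Theorems 22 and 23], so those hypotheses do not make (iii) stable. Our results concern direct iteration with small steps and do not affect the hybrid methods of [7, 8]. We have not decided whether (c) implies (a) in Theorem 9 when $\dim F=2$, or for a general $F$ that is neither 2-uniformly smooth nor 2-uniformly convex.
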